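# Rereading Does Not Remove the Contextual Advantage in Neural Sequence Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual recurrent neural network on $n$ modes can perform a translation task for which classical networks need a latent space of dimension $\Omega(n^2)$. That bound concerns error-free models, and leaves open what a classical model gains by rereading its input. We study the task on a finite grid of displacements, counting classical memory in bits. On the coarsest contextual grid, where the quantum memory is $n$ qubits, every classical model that moves $o(n^2)$ bits between the two halves of the input translates correctly with probability $2^{-\Omega(n)}$. This holds for any number of passes or layers and needs no smoothness assumption. It is optimal up to constants, since $O(n^2)$ bits and one pass suffice. The separation survives uncorrected depolarizing noise of rate 18% applied once to the quantum memory, between the two halves. For one-pass models we also find the dependence on precision. On a grid of resolution $d$, correct translation of sequences of length at least $3n+1$ takes $\Theta(n^2\nu)$ bits, where $2^\nu$ is the largest power of two dividing $d$.

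## I. Introduction

Few advantages of quantum machine learning can be proved without complexity assumptions, and fewer can be traced to a specific feature of quantum mechanics. Anschuetz, Hu, Huang, and Gao gave an example with both properties [1]. Their *contextual recurrent neural network* (CRNN) reads descriptions of displacement operators and measures them in turn on $n$ bosonic modes. They showed that a locally Lipschitz online model whose outputs are always consistent with these measurements needs latent dimension at least $n(n-3)/2$.

Three questions remain. First, the classical model is forbidden to make any error, so the bound says little about the loss used in training. Second, the memory is a real vector, and the finite precision case is supported in [1] only by numerics. Third, practical models can look at their input again. The encoder-decoder bound of [1] addresses this in part, but it has no direct analogue in bits, since an unrestricted encoder can write the answer into its latent state.

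Related results leave these questions open for this task. Exact one-pass simulation of qubit stabilizer measurements needs $\Omega(n^2)$ bits [3,4]. Yang applies such a bound to language models and identifies rereading the context as a loophole [5]. Anschuetz and Gao obtain higher polynomial separations with hypergraph states, again at zero error and under regularity assumptions [2]. Contextuality also gives one-pass memory bounds for other tasks [6,7]. Bankston quantifies the failure of hidden variable assignments for Pauli measurements and derives nonlocal games from it [8]. Exponential separations against interactive classical protocols are known [9,10], but they use arbitrary quantum states and inputs exponentially long in the number of qubits.

Here we answer all three questions with the original CRNN cell. Our main result is that a classical model must move $\Omega(n^2)$ bits across the middle of the input to succeed with more than exponentially small probability, however often it goes back and forth. The entire input has only $O(n^2)$ bits, while the CRNN carries $n$ qubits across once. To our knowledge, this is the first quadratic lower bound for simulating stabilizer measurements that allows two-way communication. Our second result determines the one-pass memory at every grid resolution, up to absolute constants.

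The proofs replace the magic square of [1] with a quantitative form of contextuality. A fixed assignment of values to Pauli operators can be noticeably correlated with only a $2^{-\Omega(n^2)}$ fraction of graph states.

## II. Classical and Quantum Sequence Learning at Finite Precision

### A. Classical Models

An *online model with $m$ bits of memory* reads one token at a time and emits the corresponding output at once. Everything it carries to the next step fits in $m$ bits. Its cell maps are arbitrary, and may depend on the time step and on a shared random string.

For models that revisit their input we use the following measure.

**Definition 1** (Crossing cost). Give the first $n$ tokens to one party and the remaining tokens to another. A classical model has *crossing cost* at most $m$ if the parties can reproduce its output distribution using shared randomness and at most $m$ bits of communication, in any number of rounds. Each output token is emitted by a party designated in advance.

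A model with $S$ bits of memory making $P$ passes has crossing cost at most $2PS$. So does a stack of $P$ bidirectional recurrent layers with $S$ bits of state per direction. For a finite precision Transformer, the crossing cost is at most the total number of bits in its keys and values. Local computation is free throughout.

### B. Stabilizer Measurement Translation on a Grid

We use units with $[\hat q_j,\hat p_j]=\mathrm i/2$. For an integer $d\ge2$, let
$$X_j=\mathrm e^{-2\mathrm i\sqrt{\pi/d}\,\hat p_j},\qquad Z_j=\mathrm e^{2\mathrm i\sqrt{\pi/d}\,\hat q_j},\qquad \omega=\mathrm e^{2\pi\mathrm i/d},$$
so that $Z_jX_j=\omega X_jZ_j$. The CRNN starts in the GKP state stabilized by all $X_j^d$ and $Z_j$ [11]. The orbit of this state spans $n$ qudits of dimension $d$. On them, $X_j$ and $Z_j$ are the shift and clock operators, and the initial state is $|0\rangle^{\otimes n}$.

**Definition 2** ($(k,n)$ stabilizer measurement translation at resolution $d$). The input consists of $k$ tokens $(x,z)\in\mathbb Z_d^n\times\mathbb Z_d^n$. Each requests a projective measurement of $X^xZ^z$. A sequence of eigenvalues is a *correct translation* if it has nonzero probability when the measurements are made in order on the initial state.

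Each $X^xZ^z$ is a displacement up to a known phase, so this is the task of [1] restricted to a grid. A CRNN performs it perfectly, with a memory equivalent to $n\log d$ qubits. All logarithms are to base two.

### C. Pairs of Graph States

Let $A$ be a symmetric integer matrix with zero diagonal, and put $q_A(x)=\sum_{i<j}A_{ij}x_ix_j$. The *graph tokens* of $A$ are $(e_j,Ae_j)$ for $j=1,\dots,n$. Their operators $g_j$ commute, and $\prod_jg_j^{x_j}=\omega^{q_A(x)}X^xZ^{Ax}$. Hence, after outcomes $\omega^{a_j}$,
$$X^xZ^{Ax}\quad\text{has eigenvalue}\quad\omega^{a\cdot x-q_A(x)}.\tag{1}$$

Now take $d=2$. Let $\mathcal A_n$ be the space of alternating matrices over $\mathbb F_2$, that is, symmetric matrices with zero diagonal. For $1\le r\le n$, the distribution $\mathcal D_{n,r}$ is sampled as follows.

1. Choose a uniformly random linearly independent tuple $R=(x_1,\dots,x_r)$ in $\mathbb F_2^n$.
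2. Choose $A\in\mathcal A_n$ uniformly.
3. Choose $B\in\mathcal A_n$ uniformly subject to $BR=AR$.

The input is the graph tokens of $A$ followed by those of $B$. The model is not given $R$. If the outputs on the two halves are $(-1)^{a_j}$ and $(-1)^{b_j}$, their *syndrome* $\sigma\in\mathbb F_2^r$ is
$$\sigma_i=q_A(x_i)+q_B(x_i)+(a+b)\cdot x_i .\tag{2}$$
The operator $X^{x_i}Z^{Ax_i}$ commutes with every token, and each half of the input determines its value. By Eq. (1), every correct translation therefore has $\sigma=0$. Meeting this constraint is a distributed form of the hidden linear function problem [12].

## III. Bounds on Stabilizer Measurement Translation

We state the results and sketch the proofs here. Complete proofs are in the appendices. Implied constants are absolute unless stated otherwise.

**Theorem 1** (Lower bound with rereading). *Let $d=2$, and run a classical model of crossing cost $m$ on an input drawn from $\mathcal D_{n,r}$. Then $(R,AR,\sigma)$ is within total variation distance*
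$$2^{-(n-r)/24+O(\sqrt{m+n})}$$
*of $(R,AR,\sigma')$, where $\sigma'\in\mathbb F_2^r$ is uniform and independent of $(R,AR)$.*

*Proof sketch.* A hybrid argument reduces to a single shared stabilizer $v=(x,Ax)$. Given $v$, the two halves of the input are independent. A transcript could then reveal the sign of $v$ in two ways. It could predict the signs of typical stabilizers of the first graph state, which contextuality rules out. Or it could confine $v$ to a small set, which we rule out by polynomial extrapolation in the rank of $A+B$. ∎

Thus for $r=\lfloor n/2\rfloor$, a model of subquadratic crossing cost meets the $r$ constraints essentially as often as a random guess does. This also bounds the loss used in training.

**Corollary 1** (Success probability and cross entropy). *On $\mathcal D_{n,\lfloor n/2\rfloor}$, a classical model of crossing cost $m$ translates correctly with probability at most $2^{-n/48+O(\sqrt{m+n})}$. Its forward cross entropy exceeds that of the CRNN by at least $n/48-O(\sqrt{m+n})$ bits.*

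Each of these scales is optimal. Sending $A$ and $a$ costs $n(n+1)/2$ bits and permits exact sampling. Uniform guessing costs nothing, succeeds with probability at least $2^{-2n}$, and has cross entropy $2n$.

The graph operators are real at $d=2$, so two parties sharing $n$ Bell pairs can reproduce the CRNN's outputs with no communication. Corollary 1 therefore also shows that simulating stabilizer measurements on $n$ Bell pairs takes $\Theta(n^2)$ bits of two-way communication, for any fixed total variation error below one.

Because the whole syndrome is close to uniform, the advantage tolerates noise without error correction.

**Corollary 2** (Storage noise). *Let $d=2$. Suppose that once, after token $n$, each of the CRNN's qubits suffers an independent Pauli error from a fixed distribution of entropy $h<1$. Let $r=\lceil(1+h)n/2\rceil$. There is a $c>0$, depending only on the noise, such that for large $n$ every classical model of crossing cost at most $cn^2$ is at total variation distance at least $1-2^{-cn}$ from the noisy CRNN, on average over $\mathcal D_{n,r}$.*

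For depolarizing noise, $h<1$ holds up to a total error probability of about 18.9%.

We next turn to finer grids. The bound of [1] suggests that a classical model must store about $n^2$ numbers to the working precision. This is right in base two and wrong in base three.

**Theorem 2** (Online memory at every resolution). *Write $d=2^\nu d'$ with $d'$ odd. Let $n$ exceed an absolute constant, and let $k\ge3n+1$. The least memory of an online model that translates every input correctly with probability at least $2/3$ is $\Theta(n^2\nu)$ bits. In particular, it is zero for odd $d$.*

*Proof sketch.* The upper bound combines two known simulations, one for the odd part of $d$ and one for the even part. For the lower bound, we prepare a graph state with $\nu$-digit binary weights. Given the digits below a suitable position, further measurements isolate a qubit graph state built from the digit in that position. Half of the positions are suitable, and each costs $\Omega(n^2)$ bits. ∎

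The statement for odd $d$ concerns correct translation. It does not say that the exact outcome distribution can be sampled without memory.

## IV. Outlook

On the qubit grid, the quadratic advantage of CRNNs holds against any classical model of subquadratic crossing cost, and the quadratic order cannot be increased. On finer grids, the one-pass cost of correct translation is governed entirely by the prime two.

Our constants are not optimized, so the results are asymptotic. Theorem 2 is proved only for online models, and we do not know whether rereading can remove its factor $\nu$. Corollary 2 does not cover noise at every step. Finally, these are statements about expressivity, and they do not address trainability.

## Appendix A: Quantitative Contextuality of Graph States

In Appendices A and B, vectors and matrices are over $\mathbb F_2$. Let $\mathcal Q_n$ be the set of quadratic forms $Q(x)=q_A(x)+c\cdot x$, with $A\in\mathcal A_n$ and $c\in\mathbb F_2^n$. They satisfy
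$$Q(x+x')=Q(x)+Q(x')+x\cdot Ax'.$$
For $f:\mathbb F_2^n\times\mathbb F_2^n\to[-1,1]$, define
$$\beta_f(Q)=\mathbb E_x\,f(x,Ax)(-1)^{Q(x)}.$$
By Eq. (1), this is the correlation between the value assignment $f$ and the true stabilizer signs of a graph state.

We first need a rank bound, a variant of the argument for tournament matrices [13]. It is the step that relies on characteristic two.

**Lemma 1** (A large off-diagonal minor). *Let $K$ and $G$ be $t\times t$ matrices with $K+K^\top=G+I$ and $\operatorname{rank}G\le\ell$. Then there are disjoint index sets $J,L$ of equal size $\rho\ge(t-\ell)/4$ such that the submatrix $K_{JL}$ is invertible.*

*Proof.* Choose disjoint $J,L$ with $K_{JL}$ invertible and $\rho$ maximal, allowing $\rho=0$. Let $N$ contain the other $t-2\rho$ indices, and put $E=K_{NL}K_{JL}^{-1}K_{JN}$, which has rank at most $\rho$.

For distinct $i,j\in N$, the submatrix with rows $J\cup\{i\}$ and columns $L\cup\{j\}$ is singular by maximality. Its Schur complement therefore vanishes, which says $K_{ij}=E_{ij}$. So $K_{NN}+E$ is diagonal, and adding its transpose gives zero. Hence $I=G_{NN}+E+E^\top$. Comparing ranks gives $t-2\rho\le\ell+2\rho$. ∎

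**Lemma 2** (Moment bound). *For every $f$, every even $p\ge2$, and uniform $Q\in\mathcal Q_n$,*
$$\big(\mathbb E_Q\,\beta_f(Q)^p\big)^{1/p}\le2^{-n/8+(p+3)/2}.$$

*Proof.* Expand the $p$th power as an average over $p$-tuples of vectors. In each tuple, mark the vectors lying outside the span of their predecessors. Suppose $t$ are marked, and put $\ell=p-t$. The *type* of the tuple consists of the marked positions and the $\ell\times t$ matrix $\Lambda$ expressing the unmarked vectors in terms of the marked ones. The tuples of a given type correspond bijectively to linearly independent tuples $(x_1,\dots,x_t)$.

Fix a type, and put $y_j=Ax_j$ and $G=\Lambda^\top\Lambda$. The sum of $Q$ over all $p$ vectors is
$$\sum_j(1+G_{jj})Q(x_j)+\sum_{i<j}G_{ij}\,x_i\cdot y_j .$$
Given $A$, the bits $Q(x_j)$ are independent and uniform. The type thus contributes zero unless every $G_{jj}=1$, which we now assume.

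Given the $x_j$, the tuple $(y_j)$ is uniform subject to the matrix $(x_i\cdot y_j)$ being alternating. This is clear in a basis that begins with $x_1,\dots,x_t$. The density of $(y_j)$ relative to unconstrained uniform vectors is therefore
$$\sum_H(-1)^{\sum_{i,j}H_{ij}\,x_i\cdot y_j},$$
where $H$ ranges over the $2^{t(t+1)/2}$ symmetric $t\times t$ matrices. So the type contributes one term for each $H$, namely
$$2^{-n\ell}\,\mathbb E\Big[\mathbf 1_{\rm ind}\prod_{j=1}^tf(x_j,y_j)\prod_{i=1}^{\ell}f\Big(\sum_j\Lambda_{ij}x_j,\sum_j\Lambda_{ij}y_j\Big)(-1)^{\sum_{i,j}K_{ij}\,x_i\cdot y_j}\Big].\tag{A1}$$
Here all $x_j,y_j$ are independent and uniform, and $\mathbf 1_{\rm ind}$ indicates that the $x_j$ are linearly independent. The matrix $K$ is $H$ plus the strictly upper triangular part of $G$. Thus $K+K^\top=G+I$, and Lemma 1 supplies $J$, $L$, and $\rho$.

Fix every variable except $\xi=(x_j)_{j\in J}$ and $\eta=(y_j)_{j\in L}$. Since $J$ and $L$ are disjoint, no factor $f(x_j,y_j)$ depends on both $\xi$ and $\eta$. The indicator does not depend on $\eta$. Split the expectation according to the value $w\in\mathbb F_2^{n\ell}$ of $(\sum_j\Lambda_{ij}x_j)_{i\le\ell}$, which is a function of $\xi$. For fixed $w$, the second product depends only on $\eta$. The integrand therefore has the form
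$$\sum_wF_w(\xi)\,F'_w(\eta)\,(-1)^{\xi^\top(K_{JL}\otimes I_n)\eta},$$
where $|F_w|,|F'_w|\le1$ and the $F_w$ have disjoint supports.

The sign matrix is a Hadamard matrix of order $2^{n\rho}$. By its operator norm (Lindsey's lemma) and Cauchy–Schwarz, the expectation has modulus at most
$$2^{-n\rho/2}\sum_w\big(\mathbb E F_w^2\big)^{1/2}\le2^{-n\rho/2+n\ell/2}.$$
Since $\ell+\rho\ge(t+3\ell)/4\ge p/4$, the term (A1) has modulus at most $2^{-n(\ell+\rho)/2}\le2^{-np/8}$.

There are at most $2^p$ sets of marked positions. For each, there are at most $2^{\ell t+t(t+1)/2}\le2^{p(p+1)/2}$ pairs $(\Lambda,H)$. Summing gives $\mathbb E\beta_f^p\le2^{p(p+3)/2-np/8}$. ∎

**Lemma 3** (Many assignments). *Let $\mathcal F$ be a family of at most $2^m$ functions $f$ as above. For uniform $A\in\mathcal A_n$ and uniform nonzero $x$,*
$$\mathbb E_A\max_{f\in\mathcal F}\Big|\mathbb E_x\,f(x,Ax)(-1)^{q_A(x)}\Big|\le2^{-n/8+O(\sqrt{m+n})}.$$

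*Proof.* Set $f(0,\cdot)=0$ and average over all $x$, which loses a factor of at most two. Enlarge $\mathcal F$ to contain all functions $f(x,y)(-1)^{c\cdot x}$. The maximum of $|\beta_f(Q)|$ over the enlarged family does not depend on the linear part of $Q$, so we may take $Q$ uniform. Bounding the maximum by the $p$-norm, Lemma 2 gives $2^{(m+n)/p-n/8+(p+3)/2}$. Take $p=2\lceil\sqrt{m+n}\,\rceil$. ∎

## Appendix B: Separation for Models That Reread

A deterministic protocol with $m$ bits partitions $\mathcal A_n\times\mathcal A_n$ into at most $2^m$ nonempty rectangles $S_\pi\times T_\pi$, indexed by transcripts. Write $\Pi=\Pi(A,B)$ for the transcript.

Under $\mathcal D_{n,1}$, the pair $v=(x,Ax)$ is uniform on
$$V=\{(x,y):x\ne0,\ x\cdot y=0\}.$$
Given $v=(x,y)$, the matrices $A$ and $B$ are independent and uniform on $\{A\in\mathcal A_n:Ax=y\}$. This set is a coset of $\mathcal G_x=\{C\in\mathcal A_n:Cx=0\}$.

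We show first that the transcript cannot locate $v$, then that it cannot predict the sign of $v$. Finally we pass from one shared stabilizer to $r$.

### 1. The Transcript Does Not Locate the Shared Stabilizer

The extrapolation below follows Razborov's polynomial method [14]. Spectral methods were applied to the communication complexity of matrix rank in [15,16].

**Lemma 4** (Hiding). *Let $m\ge1$ and $2^{-n}\le\kappa\le1$. For each transcript $\pi$ of a deterministic $m$-bit protocol, let $V_\pi\subseteq V$ satisfy $|V_\pi|\le\kappa|V|$. Then under $\mathcal D_{n,1}$,*
$$\Pr[v\in V_\Pi]\le2^{O(\sqrt m)}\sqrt\kappa .$$

*Proof.* For an integer $t\ge0$, choose $x$ and $A$ as before, but set
$$B=A+\sum_{i=1}^t\big(u_iw_i^\top+w_iu_i^\top\big),$$
with the $u_i,w_i$ independent and uniform in $x^\perp$. Let $P(t)$ be the probability that $v\in V_\Pi$ in this experiment.

*Step 1: a direct bound on $P(t)$.* Given $x$, the vectors $u_i,w_i$ have joint density at most $4^t$ relative to uniform vectors of $\mathbb F_2^n$. With uniform vectors, $x$ would be independent of $(A,B)$. Therefore
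$$P(t)\le4^t\,\mathbb E_A\max_\pi W_\pi(A),\qquad W_\pi(A)=\Pr_x[(x,Ax)\in V_\pi].$$

The moment $\mathbb E W_\pi^p$ is the probability that $(x_j,Ax_j)\in V_\pi$ for each of $p$ independent nonzero vectors $x_j$. Condition on the first $j-1$ pairs. The vector $x_j$ falls in the span of its predecessors with probability at most $2^{j-1-n}$. Otherwise, $Ax_j$ is uniform on an affine subspace of $x_j^\perp$ of codimension at most $j-1$. So the $j$th pair lies in $V_\pi$ with conditional probability at most $2^{j-1}(2^{-n}+\kappa)\le2^p\kappa$.

It follows that $\mathbb E\max_\pi W_\pi\le2^{m/p+p}\kappa$. With $p=\lceil\sqrt m\,\rceil$,
$$P(t)\le2^{O(\sqrt m)}\,4^t\kappa.\tag{B1}$$

*Step 2: $P(t)$ is a polynomial in $4^{-t}$.* A character $\chi$ of $\mathcal G_x$ defines an alternating bilinear form $M$ on $x^\perp$ by $\chi(uw^\top+wu^\top)=(-1)^{M(u,w)}$. The rank of $M$ is an even number $2j(\chi)$, and the mean of this sign over $u,w$ is $4^{-j(\chi)}$. The matrices $uw^\top+wu^\top$ span $\mathcal G_x$, so $j(\chi)=0$ only for the trivial character.

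Identify the coset determined by $v$ with $\mathcal G_x$, and expand the indicators of $S_\pi$ and $T_\pi$ on it in characters. Then
$$\Pr[\Pi=\pi\mid v]=\sum_\chi\widehat{\mathbf 1}_{S_\pi}(\chi)\,\widehat{\mathbf 1}_{T_\pi}(\chi)\,4^{-tj(\chi)}.$$
By Cauchy–Schwarz and Parseval, the coefficients have total modulus at most one. Sum over the $\pi$ with $v\in V_\pi$ and average over $v$. This gives $P(t)=\varphi(4^{-t})$ for a polynomial $\varphi$ whose coefficients have total modulus at most $2^m$.

Only trivial characters contribute to $\varphi(0)$, which corresponds to $A$ and $B$ being independent given $v$. So $\varphi(0)$ is the probability in the statement of the lemma.

*Step 3: extrapolation.* Let $N=\lceil\sqrt m\,\rceil$, and let $\psi$ be the part of $\varphi$ of degree at most $N$. For complex $|z|\le4^{-N}$,
$$|\varphi(z)-\psi(z)|\le2^m4^{-N(N+1)}\le1.$$
Since each $P(t)$ is a probability, $|\psi|\le2$ at the nodes $z_i=4^{-N-i}$, $0\le i\le N$.

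On the disc $|z|\le16^{-N}$ we have $|z-z_l|\le2z_l$. Also $|z_i-z_l|\ge\frac34z_l$ for $i\ne l$. Each Lagrange basis polynomial is thus bounded by $3^N$ on the disc, and there
$$|\varphi|\le\Gamma:=2(N+1)3^N+1.$$
For $t\ge2N$, the Schwarz lemma gives
$$|P(t)-\varphi(0)|\le2\Gamma\,16^N4^{-t}=2^{O(\sqrt m)}\,4^{-t}.\tag{B2}$$
For $t<2N$ the same inequality holds, because the left side is at most $1+\Gamma$.

Combine (B1) and (B2), choosing $t$ with $\kappa^{-1/2}\le4^t<4\kappa^{-1/2}$. ∎

### 2. One Shared Stabilizer

**Lemma 5** (Unpredictable sign). *For every deterministic $m$-bit protocol and every function $g(\pi,v)\in[-1,1]$, under $\mathcal D_{n,1}$,*
$$\Big|\mathbb E\,g(\Pi,v)(-1)^{q_A(x)+q_B(x)}\Big|\le2^{-n/24+O(\sqrt{m+n})}.$$

*Proof.* We may assume $m\ge1$. Define
$$\alpha_\pi(v)=\mathbb E\big[\mathbf 1_{S_\pi}(A)(-1)^{q_A(x)}\,\big|\,v\big],\qquad\tau_\pi(v)=\Pr[B\in T_\pi\mid v].$$
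The mean $\bar\tau_\pi$ of $\tau_\pi(v)$ is the density of $T_\pi$ in $\mathcal A_n$. By conditional independence, the quantity to be bounded is at most
$$\sum_\pi\mathbb E_v\,|\alpha_\pi(v)|\,\tau_\pi(v).$$

Let $\kappa=2^{-n/12}$ and $V_\pi=\{v:\tau_\pi(v)>\bar\tau_\pi/\kappa\}$. By Markov's inequality, $|V_\pi|\le\kappa|V|$. Since $|\alpha_\pi(v)|\tau_\pi(v)\le\Pr[\Pi=\pi\mid v]$, the terms with $v\in V_\pi$ total at most $\Pr[v\in V_\Pi]$. Lemma 4 bounds this by $2^{-n/24+O(\sqrt m)}$.

For the other terms, let $f_\pi=\operatorname{sign}\alpha_\pi$ on $V$, extended by zero. They total at most
$$\kappa^{-1}\sum_\pi\bar\tau_\pi\,\mathbb E_v|\alpha_\pi(v)|=\kappa^{-1}\,\mathbb E_A\sum_{\pi:\,A\in S_\pi}\bar\tau_\pi\;\mathbb E_x\,f_\pi(x,Ax)(-1)^{q_A(x)}.$$
For each $A$, the sets $T_\pi$ with $A\in S_\pi$ partition $\mathcal A_n$. The inner sum is therefore a convex combination. Lemma 3 bounds the whole expression by $2^{n/12-n/8+O(\sqrt{m+n})}$, as required. ∎

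### 3. Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* By convexity we may fix all randomness of the model. We claim that for each $i$, the sign $(-1)^{\sigma_i}$ has correlation at most
$$\epsilon=2^{-(n-r)/24+O(\sqrt{m+n})}$$
with every $[-1,1]$-valued function of $R$, $AR$, and $(\sigma_j)_{j\ne i}$. Given the claim, replace $\sigma_r,\dots,\sigma_1$ in turn by fresh uniform bits. Each replacement changes the joint distribution by at most $\epsilon/2$, and the factor $r$ is absorbed in the error term.

By symmetry it suffices to prove the claim for $i=r$. Condition on $x_j$ and $Ax_j=Bx_j$ for all $j<r$. Put $n'=n-r+1$, and fix an $n\times n'$ matrix $U$ whose columns complete $x_1,\dots,x_{r-1}$ to a basis. Write
$$x_r=Ux'+\sum_{j<r}\gamma_jx_j,$$
and condition also on $\gamma$.

Under this conditioning, $A'=U^\top AU$ determines $A$, and $B'=U^\top BU$ determines $B$. The vector $x'$ is uniform and nonzero. The constraint $Ax_r=Bx_r$ becomes $A'x'=B'x'$. Hence $(x',A',B')$ has distribution $\mathcal D_{n',1}$. Moreover, $v'=(x',A'x')$ determines $R$ and $AR$.

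Regard the model as a protocol on $(A',B')$. Extend it by announcing the outputs $a,b$ and the values of $q_A$ and $q_B$ on the chosen basis. The extended protocol uses at most $m+4n$ bits, and its transcript determines $\sigma_1,\dots,\sigma_{r-1}$.

Put $C=A+B$, so that $q_C=q_A+q_B$. Since $Cx_j=0$ for $j<r$,
$$q_C(x_r)=q_{A'}(x')+q_{B'}(x')+\sum_{l=1}^{n'}x'_l\,q_C(Ue_l)+\sum_{j<r}\gamma_j\,q_C(x_j).$$
Thus $\sigma_r$ equals $q_{A'}(x')+q_{B'}(x')$ plus a function of the transcript and $v'$. Lemma 5 in dimension $n'$ proves the claim. ∎

*Proof of Corollary 1.* A correct translation has $\sigma=0$. With $r=\lfloor n/2\rfloor$, Theorem 1 bounds the probability of this event by $2^{-r}+2^{-n/48+O(\sqrt{m+n})}$.

For a fixed input, the excess forward cross entropy is the relative entropy of the true output distribution with respect to the model's. By Jensen's inequality it is at least $-\log\Pr[\text{correct}\mid\text{input}]$. Average over inputs and apply Jensen's inequality again. ∎

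*Proof of Corollary 2.* An error $X^uZ^w$ produces the syndrome $\sigma_i=w\cdot x_i+u\cdot Ax_i$. Since $(1+3h)/4>h$, there is a typical set $\mathcal E$ of at most $2^{(1+3h)n/4}$ errors with total probability $1-2^{-\Omega(n)}$. The implied constant here depends on the noise.

Consider the event that $\sigma$ is the syndrome of some error in $\mathcal E$. It depends only on $(R,AR,\sigma)$, and the noisy CRNN satisfies it with probability $1-2^{-\Omega(n)}$. By Theorem 1, a classical model satisfies it with probability at most
$$2^{-(1-h)n/4}+2^{-(1-h)n/48+O(\sqrt{m+n})}.$$
This is exponentially small when $m\le cn^2$ and $c$ is small enough. For both models, $R$ is independent of the output given the input. The difference between the two probabilities is therefore a lower bound on the average total variation distance. ∎

## Appendix C: Online Models at Arbitrary Resolution

This appendix proves Theorem 2.

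### 1. Upper Bound

By the Chinese remainder theorem, each qudit factors into systems of dimensions $2^\nu$ and $d'$, and the initial state factors with it. Each $X^xZ^z$ is a tensor product of two Pauli operators, of orders dividing $2^{\nu+1}$ and $d'$. These orders are coprime, so measuring the product is equivalent to measuring both factors. We treat the factors separately.

On the even factor, the model stores the current stabilizer state, which remains a stabilizer state under Pauli measurements [17]. Such a state is specified by at most $2n$ generators in $\mathbb Z_{2^\nu}^{2n}$ and their eigenvalues. This takes $O(n^2\nu)$ bits, and none when $\nu=0$.

On the odd factor we use the Weyl operators of [18]. If $ZX=\zeta XZ$ on this factor, put $T(x,z)=\zeta^{x\cdot z/2}X^xZ^z$, with division taken modulo $d'$. Commuting Weyl operators satisfy $T(u)T(v)=T(u+v)$. The model always reports the outcome corresponding to $T(v)=1$, which needs no memory.

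To see that this is correct, note that every $\langle T(u)\rangle$ is nonnegative in the initial state. In any state with this property, the projector $P=\frac1{d'}\sum_{j=0}^{d'-1}T(jv)$ has expectation at least $1/d'$. The operator $PT(u)P$ equals $\frac1{d'}\sum_jT(u+jv)$ if $T(u)$ commutes with $T(v)$, and vanishes otherwise. So the property persists after each reported outcome, and the whole sequence has positive probability.

### 2. Lower Bound

Let $\nu\ge1$. The operators $X_j^{d'}$ and $Z_j$ act as standard Pauli operators of dimension $2^\nu$ on the span of the states $|d'u\rangle$, which contains the initial state. We may therefore assume $d=2^\nu$. We combine Lemma 2 with the chain rule argument used for augmented indexing [19].

*The input.* Let $A=\sum_{i=0}^{\nu-1}2^iA_i$, where the $A_i$ are independent uniform adjacency matrices with entries in $\{0,1\}$. Choose an integer $s$ uniformly with $0\le2s\le\nu-1$, and set $l=\nu-1-2s$. Write
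$$A=A_<+2^l\tilde A,\qquad A_<=\sum_{i<l}2^iA_i .$$
Choose $x\in\{0,1\}^n$ uniformly, and let $y\in\{0,1\}^n$ be $A_lx$ reduced modulo two. The input requests the following measurements, padded with identities to length $k$:

1. the $n$ graph tokens of $A$, with outcomes $\omega^{a_j}$;
2. $Z_j^{2^{\nu-s}}$ for each $j$, with outcomes $\omega^{2^{\nu-s}u_j}$, where $0\le u_j<2^s$;
3. $X^{2^{s+1}e_j}Z^{2^{s+1}A_<e_j}$ for each $j$, with outcomes $\omega^{t_j}$, where $0\le t_j<d$;
4. $X^{2^sx}Z^{2^sA_<x+2^{\nu-s-1}y}$.

*The forced outcomes.* The operators in block 2 commute with all $g_j^{2^s}$. So after block 2, Eq. (1) shows that for all integer vectors $\xi$ and $z$, the operator $X^{2^s\xi}Z^{2^sA\xi-2^{\nu-s}z}$ has eigenvalue $\omega^{E}$, where
$$E=2^sa\cdot\xi-4^sq_A(\xi)-2^{\nu-s}z\cdot u.$$

Put $w=2^sa-2^{\nu-s-1}\tilde Au$. Block 3 is the case $\xi=2e_j$, $z=\tilde Ae_j$, so a correct translation has $t\equiv2w\pmod d$. Then $w\equiv t/2+(d/2)c\pmod d$ for some $c\in\{0,1\}^n$.

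The last token is the case $\xi=x$, $z=(\tilde Ax-y)/2$. Since $4^s2^l=d/2$, its forced exponent modulo $d$ is
$$\Big[\tfrac t2\cdot x+2^{\nu-s-1}y\cdot u-4^sq_{A_<}(x)\Big]+\tfrac d2\,Q(x),\qquad Q(x)=q_{A_l}(x)+c\cdot x\bmod2.\tag{C1}$$

*The model as a value assignment.* Fix the model's randomness so that its average success probability is at least $2/3$. Let $\lambda$ be its $m$-bit memory after block 1. For each $s$, the outputs $u$ and $t$ are functions of $(\lambda,A_<)$. The last output is a function of $(\lambda,A_<,x,y)$.

Divide the last output by $\omega$ raised to the bracket in Eq. (C1). Call the result $f(x,y)$, replacing it by $1$ if it is undefined or is not a sign. The function $f$ depends only on $(s,\lambda,A_<)$. If the model has erred before the last token, set $c=0$. In all cases $Q$ is a function of $(s,A)$. A correct translation requires $f(x,y)=(-1)^{Q(x)}$, so
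$$\tfrac23\le\tfrac12+\tfrac12\,\mathbb E\,\beta_f(Q).\tag{C2}$$

*Counting information.* By the chain rule,
$$\sum_{i=0}^{\nu-1}I(A_i;\lambda\mid A_0,\dots,A_{i-1})\le m.$$
There are at least $\nu/2$ choices of $s$, so $I(A_l;\lambda\mid A_<)$ averages at most $2m/\nu$.

Let $\Delta$ be the relative entropy of the law of $Q$ given $(s,\lambda,A_<)$ with respect to the uniform law on $\mathcal Q_n$. Since $Q$ determines $A_l$ and $|\mathcal Q_n|=2^n|\mathcal A_n|$,
$$\mathbb E\Delta\le2m/\nu+n.$$

Apply Lemma 2 with $p=2\lfloor n/16\rfloor$, followed by Markov's inequality. For large $n$ and each fixed $f$, the event $|\beta_f(Q)|\ge1/6$ has probability at most $2^{-n^2/200}$ under the uniform law. By data processing for relative entropy, its probability under the conditional law is at most $200(\Delta+1)/n^2$. Equation (C2) now gives
$$\frac23\le\frac12+\frac1{12}+\frac{100\,(2m/\nu+n+1)}{n^2}.$$
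Hence $m\ge\nu\,\big(n^2/2400-(n+1)/2\big)=\Omega(n^2\nu)$. ∎
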